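# Data selection for multi-task learning with polylogarithmically many scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capone, Lederer, Umlauft and Hirche asked for the smallest set of measurements that lets several learning-based control laws meet a joint chance constraint under a Gaussian process prior. Their guarantee is asymptotic, and it presupposes the global solution of a discontinuous sampled problem. We give an explicit algorithm with finite-sample guarantees. In fixed state and input dimension, and for control laws that depend stably on the kernel statistics of the data, it uses a number of Monte Carlo scenarios that is polylogarithmic in the number of measurements, the horizon and the number of tasks. With high probability, its output is feasible and no larger than any set that is feasible with a prescribed margin. The running time is quasi-polynomial, and we prove that its exponent is optimal up to a constant factor. An example shows that the original algorithm needs exponentially more scenarios.

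## I. Introduction

A learning-based controller is only as good as its training data, and measurements on a physical system are expensive. Capone, Lederer, Umlauft and Hirche [1] therefore seek the fewest measurement locations with which $L$ given control laws satisfy their constraints over $H$ steps with probability above $1-\delta$. Their algorithm, DS-ML, increases the number $N$ of locations and maximizes a sample average over $M$ simulated scenarios at each size. Their main result [1, Theorem 1] concerns consistency as $M\to\infty$. It gives neither a sufficient value of $M$ nor a way of finding the maximizer. Later work measures the effect of data on stability [2], or designs experiments by stochastic gradient descent [3], without certifying global optimality.

The general theory of sample average approximation gives partial answers. The bounds of Luedtke and Ahmed [4] are linear in the number of decision variables, which here is proportional to $N$. They also contain the logarithm of a pathwise Lipschitz constant, which can be of order $H$. Nguyen, Westerhout and Guo [5] obtain $M^{-1/2}$ rates for discontinuous definable objectives, but the explicit VC bounds available there are at least linear in both $N$ and $LH$. The entropy-free bounds of [6] require convexity. None of these results bounds the cost of solving the sampled problem of [1].

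In this work, we bound both the number of scenarios and the computation. Let $d$ be the joint dimension of state and input, let $\varepsilon$ be the margin, and let $B$ be of order $NLH/\varepsilon$. For a class of control laws that includes those used in [1], we show that
$$
M=O\!\left(\frac{\delta}{\varepsilon^2}\Big(\Gamma+\log\frac1\beta\Big)\right),\qquad \Gamma=\min\{N,\log^dB\}\,\log B,
$$
scenarios and $e^{O(\Gamma)}\log(e/\beta)$ operations suffice at confidence $1-\beta$. No additional measurements are spent: once $\varepsilon$ is below the margin of some optimal set, the output has exactly the minimal size. We also prove that every algorithm needs $e^{\Omega(\Gamma)}$ evaluations of the control law in the worst case. For control laws that are merely continuous in the data, the same algorithm remains consistent, without the analyticity of control laws and constraints or the nondegeneracy condition assumed in [1].

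Several of our tools are borrowed. Covering by moment matching is known for Gaussian mixtures [7] and, together with dynamic programming, for sums of independent random variables [8], [9]. Trimming the lists of a dynamic program goes back to [10]. Gaussian process noise is used to compare closed loops in [11], and our treatment of a finite candidate list follows [4]. Our contribution is to show that the closed-loop satisfaction probability is determined, up to the margin, by polylogarithmically many moments of the measurement locations, and that the resulting complexity cannot be improved.

Sec. II states the problem and Sec. III describes the model. Sec. IV contains the algorithm, the main theorem and the lower bound. Sec. V compares the algorithm with DS-ML on an example, and Sec. VI concludes.

## II. Problem Statement

*Notation.* We write $\|\cdot\|$ for Euclidean, Hilbert space and Hilbert–Schmidt norms, $\|\cdot\|_1$ for the trace norm, and $F$ for the standard normal distribution function. Logarithms are natural.

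As in [1], the system is
$$
x_{t+1}=f(z_t)+g(z_t)+w_t,\qquad z_t=(x_t,u_t)\in\mathbb R^{d_x}\times\mathbb U, \tag{1}
$$
where $\mathbb U\subseteq\mathbb R^{d_u}$ is closed, $d=d_x+d_u$, and the $w_t\sim\mathcal N(0,I)$ are independent. The function $f$ is known and continuous, whereas $g$ is unknown.

Measurements are taken in a known compact set $\mathcal Z\subset\mathbb R^{d_x}\times\mathbb U$. A *design* $X=\{z^{(1)},\dots,z^{(N)}\}$ consists of $|X|=N\ge1$ points of $\mathcal Z$, with repetitions allowed. It produces the data
$$
D=\big\{\big(z^{(i)},f(z^{(i)})+r_i\big)\big\}_{i\le N},\qquad r_i=g(z^{(i)})+w^{(i)},
$$
with independent noise $w^{(i)}\sim\mathcal N(0,I)$. The residuals $r_i$ form the rows of a matrix $R\in\mathbb R^{N\times d_x}$.

Task $j\le L$ starts from a given state $x_0^j$ and applies $u_t^j=u^j(x_t^j,D,t)\in\mathbb U$. The control laws do not depend on the order of the data. All tasks share the function $g$ and have independent noise. They must satisfy
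$$
h_t^j(x_t^j,u_t^j)\le0\qquad\text{for all }1\le t\le H,\ 1\le j\le L, \tag{2}
$$
componentwise. The functions $u^j$ and $h_t^j$ are Borel measurable, and $h_t^j$ is continuous in the input.

Let $C(X)$ be the probability of (2) under the noise and the prior on $g$. A design is *feasible* if $C(X)>1-\delta$, where $0<\delta<1$. We seek a feasible design of minimal size, and write
$$
N^*=\min\{|X|:C(X)>1-\delta\},\qquad C^*=\sup_{|X|=N^*}C(X).
$$

A finite sample can only detect feasibility that holds with some margin. Let $C^\varepsilon(X)$ be the probability that
$$
h_t^j(x_t^j,v)\le0\quad\text{for all }t,j\text{ and all }v\in\mathbb U\text{ with }\|v-u_t^j\|<\varepsilon, \tag{3}
$$
and set
$$
N^*_\varepsilon=\min\{|X|:C^\varepsilon(X)\ge1-\delta+\varepsilon\}.
$$
The trajectory in (3) is the unperturbed one. Hence $C^\varepsilon=C$ for state constraints, and input limits encoded in $\mathbb U$ need no margin.

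The next two assumptions are needed only for the asymptotic part of our result.

**Assumption 1.** $N^*<\infty$, and $C^\varepsilon(X)\to C(X)$ as $\varepsilon\downarrow0$ for every design of size $N^*$.

The second condition holds if each input-dependent constraint is active with probability zero. Assumption 1 implies $N^*_\varepsilon=N^*$ for all sufficiently small $\varepsilon$.

**Assumption 2.** For fixed $x$, $t$ and $N$, the control laws are continuous in the data.

*Remark 1.* Feasibility is assumed in [1] as well. The other two properties are used in the argument there (see [1, Lemmas 3 and 4]). We state them as hypotheses because analyticity in the state does not imply them.

## III. Probabilistic Model

We keep the Gaussian process (GP) prior of [1] throughout.

**Assumption 3.** The entries of $g$ are independent zero-mean GPs whose kernel $k$ is real analytic on $\mathbb R^d\times\mathbb R^d$.

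The measurements and the $L$ tasks can be simulated in sequence. At the $n$-th location visited, the value of $g$ is drawn as $\mu_{n-1}+\sigma_{n-1}\zeta_n$. Here $\mu_{n-1}$ and $\sigma_{n-1}$ are its conditional mean and standard deviation given the earlier values [12], and $\zeta_n\sim\mathcal N(0,I)$. A *scenario* consists of the $N+LH$ vectors $\zeta_n$ and the corresponding noise vectors. For a fixed design, a scenario satisfies (2) with probability $C(X)$.

To compare designs, fix an analytic kernel $\kappa$ such that $\kappa-k$ is positive semidefinite, for instance $\kappa=k$. Let $\phi$ be its feature map, and let $\Phi$ be the operator with columns $\phi(z^{(i)})$. Define
$$
A_X=\Phi\Phi^*=\sum_i\phi(z^{(i)})\otimes\phi(z^{(i)}),\qquad S_D=\Phi R,
$$
and the pseudometrics
$$
\rho(X,X')=\|A_X-A_{X'}\|,\qquad \Delta(D,D')^2=\rho(X,X')^2+\|S_D-S_{D'}\|^2 .
$$
List the points of both designs as $z_a$, with sign $s_a=1$ for $X$ and $s_a=-1$ for $X'$. Then
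$$
\rho(X,X')^2=\sum_{a,b}s_as_b\,\kappa(z_a,z_b)^2,\qquad \|S_D-S_{D'}\|^2=\sum_{a,b}s_as_b\,\kappa(z_a,z_b)\,r_a^{\mathsf T}r_b. \tag{4}
$$
Thus $\rho$ can be computed from kernel evaluations alone.

Let $\mathbb X_0$ be a Borel set that contains the initial states and every $x$ for which $h_t^j(x,u)\le0$ for some $u,t,j$. Let $\|\cdot\|_k$ be the norm of the reproducing kernel Hilbert space of $k$. The finite-sample optimality guarantee rests on the following condition.

**Assumption 4.** There are known $\Lambda,q\ge1$ such that $k(z,z)\le\Lambda$ on $\mathcal Z$ and, for all $x\in\mathbb X_0$:

1. Both $\|f(x,u)-f(x,v)\|$ and $\|k(\cdot,(x,u))-k(\cdot,(x,v))\|_k$ are at most $\Lambda\|u-v\|$ for all $u,v\in\mathbb U$.
2. For all $t,j,N$ and all data sets $D,D'$ of size $N$ with $\Delta(D,D')\le1$,
$$
\|u^j(x,D,t)-u^j(x,D',t)\|\le\Lambda\,(N+\|R\|)^q\,\Delta(D,D')^{1/q}. \tag{5}
$$

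Closed-loop stability is not required, and neither is continuity of the control laws or constraints in the state. Item 1 holds, for example, if $f$ is locally Lipschitz and $\mathbb X_0$ and $\mathbb U$ are bounded.

*Remark 2.* Condition (5) covers the usual GP-based control laws. For $\kappa=k$, the posterior mean is represented by $m=(I+A)^{-1}S$ and the posterior covariance by $(I+A)^{-1}$. We have $\|m\|\le\|R\|$ and $(I+A')(m-m')=S-S'+(A'-A)m$. Together with the resolvent identity, this gives
$$
\|m-m'\|\le(1+\|R\|)\Delta,\qquad \|(I+A)^{-1}-(I+A')^{-1}\|\le\Delta .
$$
For bounded $k$, any law that is uniformly Lipschitz in the posterior mean and variance therefore satisfies (5) with $q=1$. This includes the feedback linearizing laws of [1, Sec. V]. Laws that use the standard deviation satisfy it with $q=2$.

*Remark 3.* By (4) and the Schur product theorem, adding a kernel to $\kappa$ can only increase $\Delta$, so it preserves (5). Control laws that learn with a different bounded analytic kernel $\hat k$ are thus covered by $\kappa=k+\hat k$. Likewise, $\kappa$ can always be made strictly positive definite by adding a squared exponential kernel.

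## IV. Two Stage Optimization

Algorithm 1 keeps the outer loop of DS-ML. For each $N$, it first builds a short list of designs without simulating anything. It then maximizes the sample average over that list. Its parameters are
$$
B_N=\frac{16\,d_x\Lambda NLH}{\varepsilon},\qquad \eta_N=B_N^{-2(q+1)^2},\qquad \Gamma_N=\min\{N,\log^dB_N\}\log B_N .
$$

> **Algorithm 1: Data selection over trimmed lists**
>
> **Input:** $\varepsilon\in(0,\delta]$, $\beta\in(0,1)$, and $\Lambda,q\ge1$.
>
> For $N=1,2,\dots$:
>
> 1. Set $\tau=\eta_N/(2N)$. Take a finite grid $\mathcal G\subseteq\mathcal Z$ such that each $z\in\mathcal Z$ has a point $z'\in\mathcal G$ with $\rho(\{z\},\{z'\})\le\tau$.
> 2. Set $\mathcal L_0=\{\emptyset\}$. For $n=1,\dots,N$, start from an empty list $\mathcal L_n$ and scan all designs obtained by adding a point of $\mathcal G$ to a member of $\mathcal L_{n-1}$. Insert a design if its $\rho$-distance to every current member of $\mathcal L_n$ exceeds $\tau$.
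> 3. Draw $M_N=\big\lceil24\,\delta\varepsilon^{-2}\log\big(2N(N+1)|\mathcal L_N|/\beta\big)\big\rceil$ independent scenarios. For each $X\in\mathcal L_N$, compute the fraction $\hat C(X)$ of scenarios in which (2) holds.
> 4. Let $\hat X$ maximize $\hat C$ over $\mathcal L_N$. If $\hat C(\hat X)\ge1-\delta+\varepsilon/3$, return $\hat X$.

The map $\psi(z)=\phi(z)\otimes\phi(z)$ is smooth and hence Lipschitz on $\mathcal Z$, so $O(\tau^{-d})$ grid points suffice. We take such grids as given; for a box, a uniform grid will do. One *operation* is an arithmetic step on real numbers, a Gaussian draw, or an evaluation of $f$, $k$, $\kappa$, $u^j$ or $h_t^j$. Constants denoted by $c$ depend only on $d$, $\kappa$, $\mathcal Z$ and $q$, and may change from line to line.

### A. Theoretical Analysis

We first show that there are few essentially different designs.

**Lemma 1.** Let $n\le N$, $0<\tau\le1/2$ and $\ell=\log(N/\tau)$. Any family $\mathcal L$ of $n$-point designs with pairwise $\rho$-distances above $\tau$ satisfies $\log|\mathcal L|\le c\min\{N,\ell^d\}\,\ell$.

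*Proof.* The map $\psi$ is a feature map of the analytic kernel $\kappa^2$. A feature map of a smooth kernel is smooth, and inner products of its derivatives are the corresponding derivatives of the kernel [13, Lemma 4.34, applied repeatedly].

Given $z_0\in\mathcal Z$, choose $b>0$ so small that, on a neighborhood of $[-1,1]^{2d}$,
$$
\kappa^2(z_0+b\xi,z_0+b\xi')=\sum_{\alpha,\gamma}a_{\alpha\gamma}\,\xi^\alpha\xi'^\gamma,\qquad |a_{\alpha\gamma}|\le c_0^2\,4^{-|\alpha|-|\gamma|}.
$$
Put $T_\alpha=b^{|\alpha|}\partial^\alpha\psi(z_0)/\alpha!$. Then $\langle T_\alpha,T_\gamma\rangle=a_{\alpha\gamma}$ and $\langle T_\alpha,\psi(z_0+b\xi)\rangle=\sum_\gamma a_{\alpha\gamma}\xi^\gamma$. In particular, $\|T_\alpha\|\le c_04^{-|\alpha|}$. Expanding the squared norm of the difference between the two sides now shows that
$$
\psi(z_0+b\xi)=\sum_\alpha\xi^\alpha T_\alpha,\qquad \xi\in[-1,1]^d .
$$

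By compactness, finitely many such cubes, say $J$, cover $\mathcal Z$, and we may use one constant $c_0$ for all of them. Assign each point of $\mathcal Z$ to one cube containing it. For each cube and each $|\alpha|\le p$, sum $\xi^\alpha$ over the local coordinates of the points of $X$ assigned to that cube. These sums form a moment vector $\mathbf m(X)$ with at most $J(p+1)^d$ entries, each in $[-N,N]$. Since $\sum_\alpha4^{-|\alpha|}\le2^d$ and $\sum_{|\alpha|>p}4^{-|\alpha|}\le2^{d-p}$,
$$
\rho(X,X')\le c_02^d\big(J\,\|\mathbf m(X)-\mathbf m(X')\|_\infty+2N2^{-p}\big).
$$
Choose $p\le c\ell$ so that the second term contributes at most $\tau/2$. The moment vectors of distinct members of $\mathcal L$ are then more than $\tau/(2^{d+1}c_0J)$ apart. Hence $|\mathcal L|\le(cN/\tau)^{J(p+1)^d}$, which gives $\log|\mathcal L|\le c\ell^{d+1}$.

For the other bound, split $\mathcal Z$ into at most $c(N/\tau)^d$ cells, on each of which $\psi$ varies by at most $\tau/N$. No two members of $\mathcal L$ occupy the same sequence of cells, so $\log|\mathcal L|\le cN\ell$. ∎

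It follows that the lists are short and still represent every design.

**Lemma 2.** In iteration $N$, we have $\log|\mathcal L_n|\le c\Gamma_N$ for all $n\le N$. Every $N$-point design is within $\rho$-distance $\eta_N$ of a member of $\mathcal L_N$.

*Proof.* The first claim follows from Lemma 1, because $\log(N/\tau)\le c\log B_N$. For the second, recall that $A_X$ is a sum over the points of $X$. Passing from $n-1$ to $n$ points costs at most $\tau$ for moving the new point to the grid, and at most $\tau$ for trimming. By induction, each $n$-point design is within $2n\tau$ of $\mathcal L_n$. ∎

Designs that are close in $\rho$ need not be close point by point. Their data can nevertheless be coupled by rotating the measurement noise, as in the standard optimal coupling of Gaussian vectors.

**Lemma 3.** Let $|X|=|X'|=N$ and $\rho=\rho(X,X')\le1$. Let $W\in\mathbb R^{N\times d_x}$ have independent standard normal entries, independent of $g$. There is a deterministic orthogonal matrix $O$ such that the data sets with residuals
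$$
R=g(X)+W,\qquad R'=g(X')+OW \tag{6}
$$
satisfy $\mathrm E\,\Delta(D,D')^2\le4d_x\sqrt N\rho$. Both $(g,D)$ and $(g,D')$ have the distributions specified in Sec. II.

*Proof.* The last claim holds because $OW$ is distributed as $W$. Write $A=A_X$ and $A'=A_{X'}$. Using a singular value decomposition, choose $O$ with $\operatorname{tr}(\Phi^*\Phi'O)=\|\Phi^*\Phi'\|_1$. The polar decompositions give $A^{1/2}=U\Phi^*$ and $A'^{1/2}=\Phi'U'^*$ with partial isometries $U,U'$. Hence $\operatorname{tr}(A^{1/2}A'^{1/2})\le\|\Phi^*\Phi'\|_1$, and
$$
\|\Phi-\Phi'O\|^2=\operatorname{tr}A+\operatorname{tr}A'-2\|\Phi^*\Phi'\|_1\le\|A^{1/2}-A'^{1/2}\|^2\le\|A-A'\|_1\le\sqrt{2N}\,\rho .
$$
The middle inequality is the Powers–Størmer inequality for positive operators [14]. The last one holds because $A-A'$ has rank at most $2N$.

Next,
$$
S_D-S_{D'}=\big(\Phi g(X)-\Phi'g(X')\big)+(\Phi-\Phi'O)W
$$
is a sum of two independent centered terms. The second has mean square $d_x\|\Phi-\Phi'O\|^2$. In the notation of (4), the first has mean square
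$$
d_x\sum_{a,b}s_as_b\,\kappa(z_a,z_b)\,k(z_a,z_b)\le d_x\rho^2,
$$
because the product kernel $\kappa(\kappa-k)$ is positive semidefinite. Therefore $\mathrm E\Delta^2\le(1+d_x)\rho^2+d_x\sqrt{2N}\rho\le4d_x\sqrt N\rho$. ∎

The states visited in closed loop depend on $g$. The next lemma bounds increments of $g$ at such points.

**Lemma 4.** Generate $R,R'$ by (6), and run the $L$ tasks one after another with the data $D$. Fix $n<LH$. Let $z,z'$ be measurable functions of $R$, $R'$ and the first $n$ transitions, with $\|k(\cdot,z)-k(\cdot,z')\|_k\le b$ for a constant $b$. Then
$$
\mathrm E\|g(z)-g(z')\|^2\le d_x(2N+LH)\,b^2 .
$$

*Proof.* Reveal the $2N$ rows of $R$ and $R'$, and then the transitions, one at a time. Call the resulting filtration $(\mathcal F_i)$. The rows are jointly Gaussian with $g$, independently across the $d_x$ coordinates. Each transition reveals $g$ at an already determined location, plus independent Gaussian noise. By induction, the entries of $g$ are independent GPs given $\mathcal F_i$.

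Fix an entry $g_a$, with conditional mean $m_i$ and conditional covariance $k_i$. Gaussian conditioning gives
$$
m_i=m_{i-1}+\xi_ie_i,\qquad k_i=k_{i-1}-e_i\otimes e_i .
$$
Here $\xi_i$ is the standardized innovation, and $e_i=\operatorname{Cov}(g_a(\cdot),\xi_i\mid\mathcal F_{i-1})$ is $\mathcal F_{i-1}$-measurable. Both are set to zero if the innovation has variance zero. The kernel $k-e_i\otimes e_i$ is positive semidefinite, which is equivalent to $\|e_i\|_k\le1$. Martingale increments are orthogonal, so $\mathrm E\|m_i\|_k^2\le i$.

Let $i=2N+n$. Given $\mathcal F_i$, the increment $g_a(z)-g_a(z')$ has mean at most $b\|m_i\|_k$ in absolute value and variance at most $b^2$. Its second moment is thus at most $(i+1)b^2$. Summing over $a$ proves the claim. ∎

We can now pass from designs to closed loops. We compare the distributions of the trajectories, since individual trajectories may separate exponentially fast.

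**Lemma 5.** Let Assumption 4 hold. If $|X|=|X'|=N$ and $\rho(X,X')\le\eta_N$, then
$$
C(X')\ge C^\varepsilon(X)-\varepsilon/4 .
$$

*Proof.* Write $B=B_N$, couple the data by Lemma 3, and define the event
$$
G=\big\{N+\|R\|\le B,\ \ \Delta(D,D')\le B^{-q(q+2)}\big\}.
$$
We have $N\le B/2$ and $\mathrm E\|R\|^2\le2Nd_x\Lambda\le B/8$. Markov's inequality and Lemma 3 give
$$
\mathrm P(G^c)\le\frac1{2B}+\frac{4d_x\sqrt N}{B^2}\le\frac2B\le\frac\varepsilon8 .
$$
On $G$, condition (5) gives $\|u^j(x,D,t)-u^j(x,D',t)\|\le\Lambda B^{-2}\le1/B$ for all $x\in\mathbb X_0$.

Define $\bar u^j(x,t)=u^j(x,D',t)$ if $G$ occurs and $x\in\mathbb X_0$, and $\bar u^j(x,t)=u^j(x,D,t)$ otherwise. Let $\mathrm P$ and $\bar{\mathrm P}$ be the joint laws of $g,R,R'$ and all states under $u^j(\cdot,D,\cdot)$ and under $\bar u^j$, respectively. They give $(g,R,R')$ the same distribution, and their transitions are Gaussian with identity covariance. Put $z_t^j=(x_t^j,u^j(x_t^j,D,t))$ and $\bar z_t^j=(x_t^j,\bar u^j(x_t^j,t))$. The chain rule for relative entropy and Lemma 4 with $b=\Lambda/B$ yield
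$$
\begin{aligned}
\mathrm{KL}(\mathrm P\,\|\,\bar{\mathrm P})&=\frac12\sum_{j=1}^L\sum_{t=0}^{H-1}\mathrm E_{\mathrm P}\big\|(f+g)(z_t^j)-(f+g)(\bar z_t^j)\big\|^2\\
&\le LH\big(1+d_x(2N+LH)\big)\frac{\Lambda^2}{B^2}\le\frac{4d_xN(LH\Lambda)^2}{B^2}\le\frac{\varepsilon^2}{64}.
\end{aligned}
$$
By Pinsker's inequality, the two laws differ by at most $\varepsilon/8$ on any event.

Let $\mathcal E$ be the event that $G$ occurs and the states satisfy (3) with $u_t^j=u^j(x_t^j,D,t)$. Then $\mathrm P(\mathcal E)\ge C^\varepsilon(X)-\varepsilon/8$, so $\bar{\mathrm P}(\mathcal E)\ge C^\varepsilon(X)-\varepsilon/4$. On $\mathcal E$, all states lie in $\mathbb X_0$. The trajectories under $\bar u^j$ therefore coincide with those under $u^j(\cdot,D',\cdot)$ driven by the same noise. Their inputs are within $1/B<\varepsilon$ of $u^j(x_t^j,D,t)$, so they satisfy (2). Hence $C(X')\ge\bar{\mathrm P}(\mathcal E)$. ∎

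A qualitative version holds without Assumption 4.

**Lemma 6.** Let Assumption 2 hold and let $X_n\to X$ in $\mathcal Z^N$. Then $\liminf_nC(X_n)\ge C^\varepsilon(X)$ for every $\varepsilon>0$.

*Proof.* Fix a value $\omega$ of $R$ and of all states. Together with the design, it determines $N+LH$ locations $z_a$ and residuals $r_a$. These are the measurement locations with their residuals, and the points $z_t^j$ with residuals $x_{t+1}^j-f(z_t^j)$. All of them are continuous in the design.

Given $g$, the density of $\omega$ is $\prod_a\mathcal N(r_a;g(z_a),I)$. Averaging over $g$ gives the centered Gaussian density with covariance $(K+I)\otimes I_{d_x}$, evaluated at $(r_a)$, where $K=[k(z_a,z_b)]$. So the density of $\omega$ under $X_n$ converges pointwise to that under $X$. If $\omega$ satisfies (3) under $X$, then it satisfies (2) under $X_n$ for all large $n$. Fatou's lemma completes the proof. ∎

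We now state the main result.

**Theorem 1.** Let Assumption 3 hold. Algorithm 1 has the following properties.

**(i) Cost.** Iteration $N$ uses
$$
M_N\le c\,\frac{\delta}{\varepsilon^2}\Big(\Gamma_N+\log\frac1\beta\Big)
$$
scenarios, where $\Gamma_N\le\log^{d+1}B_N$. The first $N$ iterations take at most $e^{c\Gamma_N}\log(e/\beta)$ operations.

**(ii) Finite-sample guarantee.** With probability at least $1-\beta$, both of the following hold:

- Any returned design $\hat X$ is feasible.
- If Assumption 4 holds and $N^*_\varepsilon<\infty$, then a design is returned, and
$$
N^*\le|\hat X|\le N^*_\varepsilon,\qquad C(\hat X)\ge\sup_{|X|=|\hat X|}C^\varepsilon(X)-\varepsilon .
$$
In particular, $\hat X$ is then a feasible design of exactly minimal size whenever $N_\varepsilon^*=N^*$.

**(iii) Consistency.** Let Assumptions 1 and 2 hold and let $\kappa$ be strictly positive definite. Assumption 4 is not required. Run the algorithm with any fixed $\Lambda,q\ge1$ and with parameters $\varepsilon_n\to0$ and $\sum_n\beta_n<\infty$. Almost surely, for all large $n$ it returns a feasible design $\hat X_n$ of size $N^*$, and $C(\hat X_n)\to C^*$.

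*Proof.* (i) The bound on $M_N$ follows from Lemma 2 and $\Gamma_N\ge\log B_N$. Step 2 computes at most $N|\mathcal G|\max_n|\mathcal L_n|^2$ distances, each in $O(N^2)$ operations by (4). Step 3 runs $M_N|\mathcal L_N|$ simulations, each of cost polynomial in $N+LH$. The quantities $|\mathcal G|$, $N$, $L$, $H$ and $1/\varepsilon$ are all at most $B_N^c\le e^{c\Gamma_N}$. Since $\Gamma_N$ is increasing in $N$, summing over the iterations proves the claim.

(ii) Put $V=1-C$ and $\hat V=1-\hat C$. The lists are deterministic, and we may imagine the scenarios of all iterations drawn in advance. Let $\Omega$ be the event that, for every $N$ and every $X$ in the list $\mathcal L_N$ of iteration $N$,
$$
V(X)\ge\delta\ \Rightarrow\ \hat V(X)>\delta-\varepsilon/3,\qquad V(X)<\delta\ \Rightarrow\ |\hat V(X)-V(X)|\le\varepsilon/3. \tag{7}
$$
For $s>0$, the Chernoff bounds for a mean of $M$ Bernoulli variables read
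$$
\mathrm P(\hat V\le V-s)\le e^{-Ms^2/(2V)},\qquad \mathrm P(\hat V\ge V+s)\le e^{-Ms^2/(2(V+s))}.
$$
For the first implication in (7), the worst case is $V=\delta$. Taking $s=\varepsilon/3\le\delta/3$, we find that a given design violates (7) with probability at most $2e^{-M_N\varepsilon^2/(24\delta)}$. A union bound gives $\mathrm P(\Omega^c)\le\sum_N\beta/(N(N+1))=\beta$.

On $\Omega$, three facts follow from (7) and the stopping rule:

- (a) A returned design has $V(\hat X)<\delta$.
- (b) If some $X'\in\mathcal L_N$ has $C(X')\ge1-\delta+2\varepsilon/3$, the algorithm stops at iteration $N$ at the latest.
- (c) If it stops at iteration $N$, then $C(\hat X)\ge\max_{\mathcal L_N}C-2\varepsilon/3$.

For (c), note that both $\hat X$ and a maximizer of $C$ on the list are feasible by (a), so the second implication in (7) applies to both.

Fact (a) gives feasibility, and hence $|\hat X|\ge N^*$. Under Assumption 4, Lemmas 2 and 5 give
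$$
\max_{\mathcal L_N}C\ge\sup_{|X|=N}C^\varepsilon(X)-\varepsilon/4
$$
for every $N$. At $N=N_\varepsilon^*$, the right-hand side is at least $1-\delta+3\varepsilon/4$, so (b) gives $|\hat X|\le N^*_\varepsilon$. At $N=|\hat X|$, fact (c) gives the bound on $C(\hat X)$.

(iii) By the Borel–Cantelli lemma, almost surely $\Omega$ occurs in all but finitely many runs. Fix a design $X$ of size $N^*$. By Lemma 2, the list $\mathcal L_{N^*}$ of run $n$ contains a design $X_n$ with $\rho(X_n,X)\to0$. The kernel $\kappa^2$ is strictly positive definite, so by (4) the distance $\rho$ vanishes only between designs that agree up to order. By compactness, $X_n\to X$ after reordering.

Lemma 6 and Assumption 1 give $\liminf_nC(X_n)\ge C(X)$. Since $X$ was arbitrary, $\max_{\mathcal L_{N^*}}C\to C^*>1-\delta$. For large $n$, facts (a) and (b) then force the algorithm to stop exactly at $N^*$, and (c) gives $C(\hat X_n)\to C^*$. ∎

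### B. A Matching Lower Bound

The exponent $\Gamma_N$ in the running time is optimal, already for one task and one time step. To show this, take $\mathcal Z=[0,2\pi]^d$, $\mathbb U=\mathbb R^{d_u}$ and the analytic kernel
$$
\kappa(z,z')=k(z,z')=\prod_{l=1}^d\frac1{5-4\cos([z-z']_l)}=3^{-d}\sum_{n\in\mathbb Z^d}2^{-|n|}e^{\mathrm i\,n^{\mathsf T}(z-z')}, \tag{8}
$$
where $|n|=\sum_l|n_l|$. We begin with a converse to Lemma 1.

**Lemma 7.** There are $c,B_0>0$, depending only on $d$, such that for all $N\ge1$ and $B\ge B_0$ there exist at least $\exp(c\min\{N,\log^dB\}\log B)$ designs of size $N$ with pairwise $\rho$-distances above $160d_x/B$.

*Proof.* Let $m\ge1$ be an integer with $m^d\le N$, and let $s>0$. For each $a\in\{0,\dots,m-1\}^d$, choose a multiple $t_a$ of $s$ in $[0,\pi/m]$, and place a point at $2\pi a/m+t_a\mathbf e_1$, where $\mathbf e_1$ is the first unit vector. Put the other $N-m^d$ points at the origin.

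Consider two such designs $X,X'$ with $t_a\ne t_a'$ for some $a$. Let $\nu$ be the difference of their counting measures, in which the padding points cancel. The Fourier coefficients of $\kappa^2$ are convolutions of the positive coefficients in (8), so they are at least $9^{-d}2^{-|n|}$. By (4),
$$
\rho(X,X')^2\ge9^{-d}\sum_n2^{-|n|}\Big|\int e^{\mathrm i\,n^{\mathsf T}z}\,d\nu\Big|^2. \tag{9}
$$

We construct a trigonometric polynomial that isolates the point of $X$ with index $a$. Apart from padding, the grid line through this point in direction $\mathbf e_1$ carries $2m-1$ other points of $X$ and $X'$, counted with multiplicity. Let $\theta_b$ be their first coordinates, and set
$$
\Pi(z)=\prod_{b=1}^{2m-1}\big(e^{\mathrm i[z]_1}-e^{\mathrm i\theta_b}\big)\ \prod_{l=2}^d\Big(\frac1m\sum_{p=0}^{m-1}e^{\mathrm ip([z]_l-2\pi a_l/m)}\Big).
$$
The first product vanishes at the other points on this line, and the second vanishes on all other grid lines.

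At the isolated point, the second product equals $1$, and the factor belonging to $t_a'$ has modulus at least $2s/\pi$. A point whose index is at cyclic distance $p\ge1$ from $a$ is at angular distance at least $\pi p/m$, so its factor has modulus at least $2p/m$. Each design contributes $m-1$ such factors. Their product is at least $(m-1)!/m^{m-1}\ge e^{-m}$, because the sequence $2,2,4,4,\dots$ dominates $1,2,3,4,\dots$. Hence
$$
\Big|\int\Pi\,d\nu\Big|\ge\frac{2s}{\pi}e^{-2m}.
$$
On the other hand, $|\Pi|\le4^m$, and the frequencies of $\Pi$ satisfy $|n|\le2dm$. Parseval's identity, the Cauchy–Schwarz inequality and (9) give $|\int\Pi\,d\nu|\le4^m3^d2^{dm}\rho(X,X')$. Therefore $\rho(X,X')\ge se^{-c_1m}$, with $c_1>0$ depending only on $d$.

Now take $s=B^{-1/3}$ and $m=\lfloor\min\{N^{1/d},\log B/(3c_1)\}\rfloor$. For large $B$, we have $m\ge1$, the separation is at least $B^{-2/3}>160d_x/B$, and each $t_a$ has at least $B^{1/4}$ possible values. This gives at least $B^{m^d/4}$ designs. ∎

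**Theorem 2.** Let $d_x,d_u\ge1$, $L=H=q=1$ and $\delta=1/2$, and take the kernel (8). There are $c,B_0>0$, a linear function $f$ and a linear state constraint with the following property. Let $N\ge1$, $\Lambda\ge2$ and $0<\varepsilon\le1/10$ be such that $B_N\ge B_0$. Then there is a finite family of control laws such that:

- each law satisfies Assumptions 1–4, with $N^*=N^*_\varepsilon=N$;
- if a randomized algorithm accesses the control law through at most $T$ evaluations, and returns a feasible design with probability at least $1/2$ for each law in the family, then $T\ge e^{c\Gamma_N}$.

*Proof.* Let $x_0=0$ and $f(x,u)=[u]_1\mathbf e_1$, and require $[x_1]_1\ge0$. Let $Q$ be the number of designs given by Lemma 7 for $B=B_N$. For each such design $X^\circ$, define a control law that depends only on the locations $X$ in the data:
$$
u(x,D,t)=\max\{0,\ 5\varepsilon-\Lambda N\rho(X,X^\circ)\}\,\mathbf e_1\quad\text{if }|X|=N, \tag{10}
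$$
and $u=0$ otherwise.

Condition (5) and Assumption 2 are immediate. The rest of Assumption 4 follows from $k(z,z)=1$ and $2(1-k(z,z'))\le4\|z-z'\|^2$. The input is deterministic, so $[x_1]_1\sim\mathcal N([u]_1,2)$ and
$$
C^\varepsilon(X)=C(X)=F([u]_1/\sqrt2).
$$
Thus $X$ is feasible exactly when $u\neq0$, that is, when $|X|=N$ and $\rho(X,X^\circ)<5\varepsilon/(\Lambda N)=80d_x/B_N$. The normal density exceeds $1/3$ on $[0,1/2]$, so $C(X^\circ)\ge1/2+\varepsilon$. This gives $N^*=N^*_\varepsilon=N$ and Assumption 1.

By Lemma 7, the feasible sets of the $Q$ laws are disjoint. Fix the random seed of the algorithm and answer its queries with zero, aborting if it makes more than $T$. The queries and the output meet at most $T+1$ of the feasible sets. For every other law in the family, the algorithm sees the same answers and fails. Averaging over the seed and over a uniformly chosen law gives $(T+1)/Q\ge1/2$. The claim follows after decreasing $c$ and increasing $B_0$. ∎

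*Remark 4.* Quasi-polynomial time needs some structure such as (5); Lipschitz dependence on the raw locations is not enough. In the construction of Lemma 7, take $m=\lfloor N^{1/d}\rfloor$ and $t_a\in\{0,\pi/m\}$. This gives $2^{m^d}$ designs at pairwise Hausdorff distance at least $\pi/m$. With the Hausdorff distance in place of $\rho$ in (10), the same argument shows that $2^{\Omega(N)}$ evaluations are needed.

## V. Analytical Illustration

We now show that DS-ML itself cannot achieve the scenario count of Theorem 1. Recall that it maximizes $\hat C$ over all of $\mathcal Z^N$ and stops once the maximum exceeds $1-\delta$. This freedom lets it fit the locations to the simulated measurement noise.

Consider a single task for the scalar integrator
$$
x_{t+1}=x_t+[u_t]_2+g([u_t]_1)+w_t,\qquad x_0=0,
$$
with $\mathbb U=\mathbb R^2$ and $\mathcal Z=[0,\pi]^3$. The kernel is $\kappa=k=\cos(\theta)e^{-\sin^2\theta}$, where $\theta$ is the difference of the first inputs. In particular, $g(\pi)=-g(0)$.

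The control law $u=(0,-\mu_D(0))$ cancels the drift using the posterior mean $\mu_D$. For an integer $n$, let $H=n^2$ and require $|x_H/H|\le n^{-1/2}$. By Remark 2 and the bound $2(1-k)\le3\theta^2$, Assumption 4 holds with $\Lambda=2$ and $q=1$.

**Proposition 1.** Fix $0<\varepsilon<\delta$ and $\beta$, and let $n\to\infty$. Then
$$
N^*\sim n\,F^{-1}\big(1-\tfrac{\delta}{2}\big)^2,\qquad N^*_\varepsilon\sim n\,F^{-1}\big(1-\tfrac{\delta-\varepsilon}{2}\big)^2 .
$$
With probability at least $1-\beta$, Algorithm 1 returns a feasible design of size at most $N_\varepsilon^*$, using $O(\log^4n)$ scenarios per iteration. If DS-ML uses $M=o(n)$ scenarios per iteration, then the true satisfaction probability of its output tends to zero in probability.

*Proof.* We have $x_H/H=g(0)-\mu_D(0)+\bar w$, where $\bar w\sim\mathcal N(0,n^{-2})$ is the average process noise. The error $g(0)-\mu_D(0)$ is centered Gaussian, with variance
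$$
\langle\phi(0),(I+A_X)^{-1}\phi(0)\rangle\ge\frac1{N+1}.
$$
Equality holds when all measurements have first input $0$. Hence
$$
\max_{|X|=N}C(X)=2F\Big(\big(\tfrac n{N+1}+\tfrac1n\big)^{-1/2}\Big)-1. \tag{11}
$$
This gives the asymptotics of $N^*$ and $N^*_\varepsilon$. The claim about Algorithm 1 is Theorem 1 with $d=3$.

For DS-ML, fix $a>0$ and consider iteration $N=\lceil an\rceil$. Let $W_i\in\mathbb R^M$ collect the noise of measurement $i$ in the $M$ scenarios. Given signs $s_i$, take measurement $i$ at first input $0$ if $s_i=1$, and at $\pi$ otherwise. In scenario $m$, we then have $g(0)=s_1\zeta_1^m$ and
$$
g(0)-\mu_D(0)=\frac{s_1\zeta_1^m-\sum_is_i[W_i]_m}{N+1}.
$$

We choose the signs by a standard argument from discrepancy theory (cf. [15]). A vertex of the nonempty polytope $\{s\in[-1,1]^N:\sum_is_iW_i=0\}$ has at most $M$ coordinates in $(-1,1)$. Round these to $\pm1$ independently and without bias. The expected value of $\|\sum_is_iW_i\|^2$ is then at most $M\max_i\|W_i\|^2$, so some choice of signs meets this bound.

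For that design, the fraction of violated scenarios is at most
$$
\frac nM\sum_{m}\Big(\frac{x_H^m}{H}\Big)^2\le3n\left(\frac{M^{-1}\sum_m(\zeta_1^m)^2+\max_i\|W_i\|^2}{N^2}+\frac1M\sum_m(\bar w^m)^2\right).
$$
Since $\mathrm E\,e^{\|W_i\|^2/4}=2^{M/2}$, Jensen's inequality gives $\mathrm E\max_i\|W_i\|^2\le2M+4\log N$. The right-hand side therefore has expectation at most
$$
\frac{3n(1+2M+4\log N)}{N^2}+\frac3n\longrightarrow0 .
$$
So with probability tending to one, DS-ML stops at iteration $\lceil an\rceil$ or earlier. By (11), its output then has satisfaction probability at most $2F(\sqrt a)-1+o(1)$. Since $a>0$ was arbitrary, the claim follows. ∎

The same proof applies if DS-ML is run with any other fixed threshold below one, so tightening its chance constraint does not help.

## VI. Conclusion and Future Work

We have strengthened the asymptotic guarantee of [1] to a finite-sample guarantee of feasibility and minimal size, attained by an explicit algorithm. For control laws that depend stably on kernel statistics, polylogarithmically many scenarios suffice, whereas DS-ML can require linearly many. The running time is quasi-polynomial, and its exponent is optimal up to a constant factor.

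The results treat the dimension $d$ as fixed, and we have not tried to make the constants practical. Exact minimality requires $\varepsilon$ to lie below the margin of an optimal design, which may be small when $N^*$ is large. Theorem 2 concerns computation, and we leave open whether the number of scenarios can be reduced further.
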